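# An Optimal Branch-Free First Stage for Two-Stage Approximate Top-K

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage approximate Top-$K$ selection, in which a branch-free pass reduces $N$ numbers to $M$ candidates and an exact routine selects from those. Samaga et al. (2026) keep the $K'$ largest elements of each bucket, at a cost of $K'$ compare-exchanges per element. By their recall formula, this needs on the order of $K\varepsilon^{-1/K'}$ candidates for expected recall $1-\varepsilon$. We keep the operation count and change which stored values each element is compared with. We prove: (i) as $K\to\infty$, $(1+o(1))\mu K$ candidates suffice, where $\mu$ is explicit and lies within $1$ of $\frac12\varepsilon^{-1/(2^{K'}-1)}$; (ii) when $M=o(N)$, no data-independent choice of these comparison partners does better, even in the leading constant; and (iii) finite-size bounds on the mean and the lower tail of the recall.

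## 1 Introduction

Top-$K$ selection is used in retrieval, sparse attention and sparse feedforward layers. On accelerators it can cost more than the matrix product that supplies its input. A common remedy is to filter the input in a cheap first stage and run exact selection on the survivors.

Chern et al. (2022) filter by keeping the maximum of each of $B$ buckets. Samaga et al. (2026) keep $K'$ elements per bucket, which gives $M=BK'$ candidates. Their main theorem computes the expected recall exactly, and shows that about $K/(2\varepsilon)$ candidates give recall $1-\varepsilon$ when $K'=1$. We call their method *the bucket algorithm*. They ask for better first stages, for tight analytical bounds when $K'>1$, and for guarantees beyond the mean.

In the bucket algorithm, two large elements that collide once go on to compete for the same remaining slots. We instead send the loser of each comparison to a freshly chosen slot. We also let the slots change roles during the pass, so that each serves as a last choice while it is likely to be free and as a first choice later. *For large $K$ and small $\varepsilon$, this changes the number of candidates from*

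$$\frac{K'}{((K'+1)!)^{1/K'}}\,K\,\varepsilon^{-1/K'}\qquad\text{to}\qquad \frac12\,K\,\varepsilon^{-1/(2^{K'}-1)}.$$

**Asymptotically**, we find the smallest possible number of candidates, up to a factor $1+o(1)$, over all first stages that pass each element through $K'$ slots chosen independently of the data. At 99.9% recall it is about $5.4K$ for $K'=2$ and $1.2K$ for $K'=4$. The bucket algorithm needs about $25K$ and $6.1K$.

**At finite sizes**, we prove explicit upper and lower bounds. For $K=1024$, $K'=4$ and 2,048 candidates, a simple variant has expected recall at least $0.997$ on every input. The bucket algorithm is reported to reach $0.963$ on randomly ordered input.

## 2 Background

### 2.1 Compare-exchanges and marks

A compare-exchange maps $(R,v)$ to $(\max(R,v),\min(R,v))$. We assume distinct input values and call the $K$ largest *marked*. Thresholding commutes with $\max$ and $\min$. We may therefore replace marked values by $1$ and all others by $0$, and a compare-exchange becomes $(R,v)\mapsto(R\vee v,\,R\wedge v)$. Every intermediate value is then an increasing Boolean function of the input marks.

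### 2.2 Probabilistic tools

We use three published facts.

- **Harris's inequality** (Harris, 1960). Increasing events $E,F$ of independent bits satisfy $\mathbb P[E\cap F]\ge\mathbb P[E]\,\mathbb P[F]$.
- **Chernoff's bound without replacement** (Hoeffding, 1963). If $X$ is hypergeometric, $\mathbb EX\le m$ and $0<\eta\le1$, then $\mathbb P[X>(1+\eta)m]\le e^{-\eta^2m/3}$.
- **Self-bounding functions** (Maurer, 2006). Let $Z$ be a bounded function of independent variables, and let $\inf_kZ$ be its infimum over the $k$-th variable. If $\sum_k(Z-\inf_kZ)^2\le cZ$, then $\mathbb P[Z>\mathbb EZ+\tau]\le\exp(-\tau^2/(2c\,\mathbb EZ+c\tau))$ for $\tau>0$. By the Efron–Stein inequality, also $\operatorname{Var}Z\le c\,\mathbb EZ$.

## 3 Problem Setup

From here on we write $d$ for $K'$. A **$d$-schedule** with $M$ slots is a table of addresses $h(i,j)\in\{1,\dots,M\}$ for $1\le i\le N$ and $1\le j\le d$. It may be random but must be independent of the input.

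The slots $R[1],\dots,R[M]$ start at $-\infty$. For $i=1,\dots,N$, the first stage sets $v\gets a_i$, performs

$$(R[h(i,j)],\,v)\gets\big(\max(R[h(i,j)],v),\ \min(R[h(i,j)],v)\big)\qquad(j=1,\dots,d),$$

and discards $v$. The second stage returns the $K$ largest stored elements, or all of them if there are fewer.

**Expected recall.** Let $L$ be the number of marked elements discarded, so that $\mathrm{Recall}=1-L/K$. Unless stated otherwise, the marked positions form a uniformly random $K$-subset, as in Samaga et al. (2026).

**Objective.** Given $d$ and $\varepsilon$, minimize $M$ subject to $\mathbb E[\mathrm{Recall}]\ge1-\varepsilon$. The number $M$ is both the memory of the first stage and the input size of the second.

## 4 Related Work

Keeping one element per bucket appears in Chen et al. (2020) and Chern et al. (2022). Key et al. (2024) and Samaga et al. (2026) independently keep several. Haepers et al. (2026) chain bucket stages and optimize the chain for the hardware. The recall of such a chain is at most that of its first stage, which is the component we improve. Sampled-threshold methods such as Prof-K (Dziarmaga et al., 2026) write to data-dependent addresses and lie outside our model.

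On marks, a schedule acts as a hash table in which each key takes the first free slot among $d$ choices, and we borrow several ideas from hashing. Doubly exponential decay through successive tables is due to Broder and Karlin (1990). HashPipe (Sivaraman et al., 2017) passes the smaller of two entries down such a pipeline to find heavy hitters. Elastic hashing (Farach-Colton et al., 2025) advances through its subtables as insertions proceed. Kanizo et al. (2009) bound overflow from below in terms of the total number of probes. Our lower bound applies a count of that kind to every suffix of the probe sequence, and our schedule makes all $d$ counts asymptotically tight at once. To our knowledge, the resulting optimal trade-off is new.

General comparator networks are a larger class than schedules. Leighton et al. (1997) show that selecting the larger half of a random input takes $\Theta(N\log\log N)$ comparators. For fixed $t$, Yao (1980) selects the top $t$ with $\lceil\log_2(t+1)\rceil+o(1)$ comparators per element, matching a bound of Alekseev (1969). Using his networks inside long buckets with $t=2^d-1$ would also give the exponent $1/(2^d-1)$, at amortized cost $d+o(1)$. The leading constant would be $t/((t+1)!)^{1/t}$, which is about $1.94$ for $d=4$ and tends to $e$. Ours is $1/2$.

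## 5 The Bucket Algorithm

The bucket algorithm is equivalent to the $d$-schedule in which all positions of a bucket visit the same $d$ slots in the same order. Theorem 1 of Samaga et al. (2026) states that

$$\mathbb E[\mathrm{Recall}]=1-\frac BK\,\mathbb E(X-d)_+,\qquad X\sim\mathrm{Hypergeometric}(N,K,N/B),$$

and that for $d=1$, recall $1-\varepsilon$ is reached with $B=K/(2\varepsilon+K/N)$.

Let $K\to\infty$ with $K/N\to0$ and $K/B\to\nu$. Then $X$ tends to a Poisson variable of mean $\nu$, the lost fraction tends to $\varepsilon=\mathbb E(X-d)_+/\nu$, and $M/K\to d/\nu$. Two cases serve as baselines.

1. As $\nu\to0$, $\varepsilon\sim\nu^d/(d+1)!$, so $M/K\sim d\,((d+1)!\,\varepsilon)^{-1/d}$.
2. If $M=K$, so that no second stage is needed, then $\nu=d$ and $\varepsilon=\mathbb P[X=d]$. Hence $d\sim1/(2\pi\varepsilon^2)$ as $\varepsilon\to0$.

## 6 Method

Section 6.1 gives the schedule, Section 6.2 states its guarantees, and Section 6.3 discusses its cost.

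### 6.1 Algorithm

The **sliding schedule** has two positive integer parameters, $T$ and $b$.

**Step 1: Form epochs and blocks.** Cut the input into $T$ consecutive epochs whose lengths differ by at most one. Allocate $T+d-1$ blocks of $b$ slots, so $M=(T+d-1)b$.

**Step 2: Choose addresses.** For a position $i$ in epoch $t$, draw $h(i,j)$ uniformly from block $t+j-1$. All draws are independent.

**Step 3: Filter.** Run the first stage of Section 3.

**Step 4: Select.** Return the top $K$ stored elements.

### 6.2 Analysis

We first motivate the constant. Let

$$\varphi(u)=u-1+e^{-u}.$$

This is an increasing convex bijection of $[0,\infty)$. When $ub$ marks visit random slots of a large block, about $\varphi(u)b$ find their slot taken and move on.

Suppose the process is in a steady state and loses $yb$ marks per epoch. Let $u_jb$ count the marks that visit a block as their $j$-th or later choice. These are the block's earliest visitors. Each one that moves on is either lost or makes a visit of order at least $j+1$. This suggests $\varphi(u_j)=y+u_{j+1}$.

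Accordingly, for $y>0$ define

$$u_{d+1}=0,\qquad u_j=\varphi^{-1}(y+u_{j+1})\quad(j=d,\dots,1),\tag{1}$$

and put $\theta_j=1-e^{-u_j}$ and $x_j=y+\theta_j$. For each $\varepsilon\in(0,1)$, exactly one $y$ satisfies $y=\varepsilon x_1$ (Lemma 1). At that $y$, set

$$\mu_d(\varepsilon)=1/x_1.$$

**Theorem 1.** *For all $d\ge1$ and $\varepsilon\in(0,1)$,*

$$\tfrac12\,\varepsilon^{-1/(2^d-1)}-\tfrac12\ \le\ \mu_d(\varepsilon)\ \le\ \tfrac12\,\varepsilon^{-1/(2^d-1)}+1.\tag{2}$$

*Fix $d$ and let $K\to\infty$. Let $N\ge K$ and $\varepsilon\in(0,\frac12]$ vary with $K$ so that $\varepsilon K/\ln K\to\infty$.*

*(a) A sliding schedule with $M\le(1+o(1))\,\mu_d(\varepsilon)K$ has expected recall at least $1-\varepsilon$. Its recall is also at least $1-\varepsilon$ with probability $1-K^{-\omega(1)}$.*

*(b) If $\mu_d(\varepsilon)K=o(N)$, every $d$-schedule with expected recall at least $1-\varepsilon$ has $M\ge(1-o(1))\,\mu_d(\varepsilon)K$.*

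**Remark.** For $d=1$ and small $\varepsilon$, we recover the count $K/(2\varepsilon)$ of Samaga et al. (2026), so buckets are optimal in that case. For every $d\ge2$, the ratio of their count to ours tends to infinity as $\varepsilon\to0$.

Parts (a) and (b) follow from two statements that hold at all sizes.

**Theorem 2 (upper bound).** *Let $\varepsilon\in(0,1)$, $\eta\in(0,1]$, $\mu=\mu_d(\varepsilon)$ and $\sigma=1-(1-\varepsilon)/\mu>0$. Given $T$, put $n=(1+\eta)(K/T+1)$ and take $b\ge(1+\eta)\mu n+1$. For every $N\ge K$, the sliding schedule satisfies*

$$\mathbb P[L>\varepsilon Tn]\le T(d+1)\exp\!\Big(-\frac{\eta^2\sigma^2\varepsilon K}{16T}\Big).$$

*If $T=1$, this holds for every fixed input.*

**Theorem 3 (lower bound).** *Suppose a $d$-schedule with $M$ slots has expected recall at least $1-\varepsilon$. Let $1/\eta\ge2$ be an integer, and put*

$$K_0=(1-\eta)\Big(1-\frac{dM}{\eta N}\Big)K,\qquad L_0=\varepsilon K+\frac1{4\eta}.$$

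*If $L_0<K_0$, then $(1+2\eta)M\ge K_0\,\mu_d(L_0/K_0)$.*

The proofs are in Appendices A.1–A.4.

### 6.3 Implementation

A compare-exchange that carries indices takes one comparison and four selects. The last one takes only two selects, since its loser is discarded. The total is $5d-2$ operations per element, as in Samaga et al. (2026).

The addresses do not depend on the data. A batch of arrays can therefore share one schedule, with one array per vector lane and no movement between lanes. A single array can instead be cut into $w$ parts, one per lane, with separate slots and shared addresses. The proof of Theorem 2 then applies lane by lane, with $wT$ in place of $T$ in the definition of $n$ and in the displayed bound. For fixed $w$, Theorem 1(a) is unchanged.

The value $\mu_d(\varepsilon)$ is found by bisection on $y$, without Monte Carlo estimation.

## 7 Results and Discussion

The statements in this section are proved in Appendix A.5.

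### 7.1 Size of the second stage

Table 1 evaluates (1) and the Poisson formula of Section 5.

**Table 1: Limiting value of $M/K$, to two significant digits.**

| Recall | First stage | $K'=1$ | $K'=2$ | $K'=3$ | $K'=4$ |
|---|---|---|---|---|---|
| 99% | buckets | 50 | 7.7 | 4.2 | 3.1 |
| 99% | sliding | 50 | 2.7 | 1.4 | 1.1 |
| 99.9% | buckets | 500 | 25 | 9.8 | 6.1 |
| 99.9% | sliding | 500 | 5.4 | 1.7 | 1.2 |

A few more exchanges remove the second stage altogether. Buckets need $d\sim1/(2\pi\varepsilon^2)$ for this.

**Corollary 1.** *Fix $\varepsilon\in(0,\frac12]$, and let $K\to\infty$ and $N/K\to\infty$. The least $d$ for which a $d$-schedule with $K$ slots has expected recall at least $1-\varepsilon$ is eventually*

$$\ln(1/\varepsilon)+\log_2\ln(1/\varepsilon)+O(1),$$

*where the implied constant is absolute.*

### 7.2 Moderate sizes and arbitrary inputs

At moderate $K$, the error terms of Theorem 2 are large. A convenient alternative is a single epoch with blocks of unequal sizes $b_1,\dots,b_d$, which is the layout of Broder and Karlin (1990).

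**Proposition 1.** *Set $m_1=K$, $V_1=0$ and*

$$m_{j+1}=b_j\,\varphi(m_j/b_j)+\frac{V_j}{2b_j},\qquad V_{j+1}=V_j+2m_{j+1}.$$

*On every fixed input, this schedule has $\mathbb EL\le m_{d+1}$.*

Take $K=1024$ and blocks of sizes $1024,512,256,256$. Then $m_2\le377$, $m_3\le111$, $m_4\le22.9$ and $m_5\le3$. Four exchanges per element and 2,048 candidates thus give expected recall at least $0.997$.

For the same $K$ and $N=2^{18}$, Samaga et al. (2026, Table 2) report $0.963$ with $K'=4$ and 2,048 candidates. Haepers et al. (2026, Section IV-A) report $0.992$ with 2,048 candidates, using a $K'=4$ stage followed by a $K'=8$ stage.

### 7.3 Beyond schedules

The exponent $2^d-1$ also limits arbitrary comparator networks, with $K/N$ in the role of $K/M$. This follows from the weight argument of Alekseev (1969), in the spirit of Leighton et al. (1997).

**Proposition 2.** *Let $K\le N/2$. If a network on $N$ wires has $c(N-M)$ comparators and retains $M<N$ fixed outputs, then*

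$$1-\mathbb E[\mathrm{Recall}]\ge\frac12\Big(1-\frac MN\Big)\Big(\frac K{2N}\Big)^{2^c-1}-\frac1{2K}.$$

## 8 Conclusion

We determined, up to a factor $1+o(1)$, how many candidates are needed when each element passes through $K'$ slots chosen independently of the data. The sliding schedule attains this number with the operation count of the bucket algorithm. It improves the exponent of $1/\varepsilon$ from $1/K'$ to $1/(2^{K'}-1)$.

**Limitations and Future Work.** We have not measured latency. Our schedule changes addresses at every step, so it needs address generation and more loads and stores than a bucket held in hardware registers. The optimal constant is proved for schedules, and we do not claim to minimize the total number of comparisons in a multi-stage pipeline. Attaining that constant uses random placement, or the freedom to read the input in random order. On a fixed input read in a fixed order, Theorem 2 with $T=1$ gives the same exponent with about $d$ times as many slots. We leave the optimal constant in that setting open.

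## A Appendix

### A.1 Properties of $\mu_d$

Since $\varphi(u_j)=u_j-\theta_j$, recursion (1) gives, for $1\le j\le d$,

$$x_j=u_j-u_{j+1},\qquad x_{j+1}=\varphi(u_j)-\varphi(u_{j+1})=\int_{u_{j+1}}^{u_j}(1-e^{-u})\,du.\tag{3}$$

In particular, $u_1>\dots>u_{d+1}=0$ and $x_1>\dots>x_{d+1}=y$. We also use

$$\frac{u^2}{2+u}\le\varphi(u)\le\frac{u^2}2,\qquad \varphi(u_1)=\sum_{k\ge2}\frac{\theta_1^k}{k}\le\frac{\theta_1^2}{2(1-\theta_1)}.\tag{4}$$

The first inequality is equivalent to $e^{-u}\ge(2-u)/(2+u)$. The series is that of $-\ln(1-\theta_1)-\theta_1$.

**Lemma 1.** *The ratio $y/x_1$ increases continuously and strictly from $0$ to $1$ as $y$ runs over $(0,\infty)$. The function $\varepsilon\mu_d(\varepsilon)/(1-\varepsilon)^2$ is nondecreasing. The bounds (2) hold.*

*Proof.* The function $\varphi^{-1}$ is increasing and concave and vanishes at $0$. By induction, each $u_j$ with $j\le d$ has the same properties as a function of $y$. Hence $\theta_1$ is increasing and strictly concave, and $\theta_1/y$ is strictly decreasing. It tends to $\infty$ as $y\to0$, because $u_1\ge u_d\ge\sqrt{2y}$. It tends to $0$ as $y\to\infty$. Since $y/x_1=1/(1+\theta_1/y)$, the first claim follows.

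With $\varepsilon=y/x_1$ we have $1-\varepsilon=\theta_1/x_1$. Using $\varphi(u_1)=y+u_2$,

$$\frac{\varepsilon\mu_d(\varepsilon)}{(1-\varepsilon)^2}=\frac y{\theta_1^2}=\frac{\sum_{k\ge2}\theta_1^{k-2}/k}{1+u_2/y}.$$

The numerator increases with $y$, and $u_2/y$ is nonincreasing by concavity. This proves the second claim.

For the upper bound in (2), note that $u_{j+1}\le\varphi(u_j)$, so $\varphi(u_{j+1})/2\le(\varphi(u_j)/2)^2$. As $y=\varphi(u_d)$, (4) gives

$$\varepsilon\le\frac y{\theta_1}\le\frac2{\theta_1}\Big(\frac{\theta_1^2}{4(1-\theta_1)}\Big)^{2^{d-1}}\le\Big(\frac{\theta_1}{2(1-\theta_1)}\Big)^{2^d-1}.$$

Therefore $\mu_d(\varepsilon)\le1/\theta_1\le1+\frac12\varepsilon^{-1/(2^d-1)}$.

For the lower bound, (3) and (4) give $x_{j+1}\ge\varphi(x_j)\ge x_j^2/(2+x_j)$. Put $z_j=1+2/x_j$. Then $x_j/x_{j+1}\le z_j$, and so $z_{j+1}\le1+(z_j-1)z_j\le z_j^2$. Thus

$$\frac1\varepsilon=\prod_{j=1}^d\frac{x_j}{x_{j+1}}\le z_1^{2^d-1}=(1+2\mu_d(\varepsilon))^{2^d-1}.\qquad\square$$

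### A.2 Proof of Theorem 2

**Lemma 2.** *Throw $H+X$ balls, one at a time, independently and uniformly into $b\ge2$ bins. Let $Z$ count those among the last $X$ that land in an occupied bin. Then, for $\tau>0$,*

$$\mathbb EZ\le\int_H^{H+X}\big(1-e^{-z/(b-1)}\big)dz,\qquad \operatorname{Var}Z\le2\,\mathbb EZ,\qquad \mathbb P[Z>\mathbb EZ+\tau]\le e^{-\tau^2/(4\mathbb EZ+2\tau)}.$$

*Proof.* Ball $i+1$ lands in an occupied bin with probability $1-(1-1/b)^i\le1-e^{-i/(b-1)}$. Summing over $H\le i<H+X$ proves the first bound, since the integrand increases.

Call the first $H$ balls old and the rest new. A bin with $k$ new balls contributes $k$ to $Z$ if it contains an old ball, and $(k-1)_+$ otherwise. Deleting a ball therefore lowers $Z$ by $0$ or $1$. The number of balls in a bin whose deletion lowers $Z$ is:

- $k$, if the bin has at least two old balls;
- $k+1$, if it has exactly one old ball and $k\ge1$;
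- $k$, if it has no old ball and $k\ge2$;
- zero otherwise.

In each case this is at most twice the bin's contribution. Putting a deleted ball back in any bin cannot lower $Z$. Hence $\sum_i(Z-\inf_iZ)^2\le2Z$, and Section 2.2 gives the other two bounds. $\square$

*Proof of Theorem 2.* Take the solution of (1) with $y=\varepsilon x_1$. Then $\sigma=1-\theta_1=e^{-u_1}$. Put $\beta=\mu n$, so that $\beta x_1=n$ and $\beta x_{d+1}=\varepsilon n$. Write $\delta=\exp(-\eta^2\sigma^2\varepsilon K/(16T))$.

Let $X_{t,j}$ count the positions in epoch $t$ whose travelling value $v$ is marked just before exchange $j$. Let $X_{t,d+1}$ count the marks discarded in epoch $t$. Counts with $t<1$ are zero. We show that, except with probability $T(d+1)\delta$,

$$X_{t,j}\le\beta x_j\qquad(1\le t\le T,\ 1\le j\le d+1).\tag{5}$$

Summing the case $j=d+1$ over $t$ then gives $L\le\varepsilon Tn$.

*Arrivals.* Each $X_{t,1}$ is hypergeometric with mean at most $K\lceil N/T\rceil/N\le K/T+1$. It exceeds $n$ with probability at most $e^{-\eta^2K/(3T)}\le\delta$. If $T=1$, then $X_{1,1}=K\le n$ on every input. Random placement is used nowhere else.

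*One block in one epoch.* Fix $t$ and $j\le d$, and let $s=t+j-1$. Block $s$ is visited by

$$H=\sum_{k=j+1}^dX_{s-k+1,\,k}$$

marks before epoch $t$, and by $X=X_{t,j}$ marks during it. Condition on the marked positions and on all addresses in blocks below $s$. Values travel through the blocks in increasing order, so this determines which visits to block $s$ carry marks. The addresses of those visits are still independent and uniform. Unmarked visits leave the marks in the block unchanged. Hence $X_{t,j+1}$ has the conditional law of $Z$ in Lemma 2.

Suppose (5) holds for all pairs with index sum $t+j$. This event is determined by the conditioning. Then $X\le\beta x_j$, and $H\le\beta u_{j+1}$ by (3). The integrand in Lemma 2 is nonnegative and increasing, and $b-1\ge(1+\eta)\beta$. Therefore

$$\mathbb EZ\le\beta\int_{u_{j+1}}^{u_j}\big(1-e^{-u/(1+\eta)}\big)\,du.$$

Put $\gamma=\eta\sigma/2$. For $0\le u\le u_1$,

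$$e^{-u/(1+\eta)}-e^{-u}\ \ge\ e^{-u}\frac{\eta u}{1+\eta}\ \ge\ \gamma\,(1-e^{-u}).$$

With (3), this gives $\mathbb EZ\le(1-\gamma)\beta x_{j+1}$. Apply Lemma 2 with $\tau=\gamma\beta x_{j+1}$. Since $4\mathbb EZ+2\tau\le4\beta x_{j+1}$ and $\beta x_{j+1}\ge\varepsilon n\ge\varepsilon K/T$,

$$\mathbb P[Z>\beta x_{j+1}]\le e^{-\gamma^2\beta x_{j+1}/4}\le\delta.$$

*Union bound.* If (5) fails, consider a failing pair with the smallest index sum. Its failure is one of the $T$ arrival events or one of the $Td$ events just bounded. $\square$

### A.3 Proof of Theorem 3

**Lemma 3.** *Fix a sequence of compare-exchanges and a set of retained outputs. Let $L(S)$ count the marks discarded when $S$ is the set of marked positions. Suppose $S$ contains each position independently with probability $p=(1-\eta)K/N$, where $0<\eta<1$, and $S'$ is a uniform $K$-subset. Then $\mathbb EL(S)\le\mathbb EL(S')+1/(4\eta)$.*

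*Proof.* Both $L(S)$ and the number $|S|-L(S)$ of retained marks are sums of increasing Boolean functions. Adding a mark therefore raises $L$ by $0$ or $1$. Couple the two sets by obtaining $S'$ from $S$ through uniformly random insertions or deletions. Then $L(S)\le L(S')+(|S|-K)_+$. The inequality $z_+\le(z+\eta K)^2/(4\eta K)$ gives

$$\mathbb E(|S|-K)_+\le\frac{\operatorname{Var}|S|}{4\eta K}\le\frac1{4\eta}.\qquad\square$$

*Proof of Theorem 3.* By averaging, we may assume the schedule is deterministic. Mark positions independently with probability $p=(1-\eta)K/N$. By Lemma 3, the expected loss is at most $L_0$.

Take the solution of (1) with $y/x_1=L_0/K_0$, and put $W=K_0\,\mu_d(L_0/K_0)$. Thus $Wx_1=K_0$ and $Wy=L_0$. Suppose for contradiction that $(1+2\eta)M<W$.

*Step 1: a single exchange.* Let $f$ and $f'$ be the probabilities that the travelling value is marked before and after a given exchange. Let $q$ be the probability that the slot is marked before it. The exchange raises the slot's probability from $q$ to $q+\Delta$, where $\Delta=f-f'\ge0$. So the intervals $[q,q+\Delta)$ belonging to one slot are disjoint. Harris's inequality gives $f'\ge fq$.

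For $1\le j\le d$, define $g_j(z)=(\theta_j-z)/(1-z)$ on $[0,\theta_j)$, and $g_j(z)=0$ for $z\ge\theta_j$. This function is nonincreasing. Every exchange satisfies

$$\theta_jf-f'\le\Delta\,g_j(q).\tag{6}$$

Indeed, if $q\ge\theta_j$, the left side is at most $0$. Otherwise, use $f\ge\Delta/(1-q)$ in the identity $\theta_jf-f'=\Delta-(1-\theta_j)f$.

Direct integration and (1) give

$$I_j:=\int_0^\infty g_j=\theta_j-(1-\theta_j)u_j=\theta_ju_j-u_{j+1}-y.\tag{7}$$

Also $I_j\ge\theta_j^2/2>0$, because $g_j(z)\ge\theta_j-z$.

*Step 2: setting aside large increments.* Call an exchange *large* if $q<\theta_j$ and $\Delta>\eta\theta_j$ for some $j$. By disjointness, each slot has at most $1/\eta$ such exchanges for each $j$. Let $G$ be the set of positions none of whose $d$ exchanges is large. Then $|G|\ge N-dM/\eta$, so $p|G|\ge K_0$. The process is unchanged; we only restrict the sums below to $G$.

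Fix $j$ and a slot. Consider an exchange at this slot that is not large and has $q<\theta_j$. Every $z\in[q,q+\Delta)$ satisfies $g_j(q)\le g_j((z-\eta\theta_j)_+)$. Exchanges with $q\ge\theta_j$ have $g_j(q)=0$. Summing over the slot's exchanges that are not large,

$$\sum\Delta\,g_j(q)\le\int_0^\infty g_j\big((z-\eta\theta_j)_+\big)\,dz=\eta\theta_j^2+I_j\le(1+2\eta)I_j.\tag{8}$$

*Step 3: one inequality for each suffix.* Let $f_{i,k}$ be the probability that the travelling value of position $i$ is marked before exchange $k$. Let $f_{i,d+1}$ be the probability that it is marked when discarded. Put

$$F_j=\sum_{i\in G}\sum_{k=j}^df_{i,k},\qquad F_{d+1}=0,\qquad Y=\sum_{i\in G}f_{i,d+1}\le L_0=Wy.$$

Sum (6) over the exchanges $(i,k)$ with $i\in G$ and $k\ge j$. The terms in (8) are nonnegative, so applying it to each of the $M$ slots gives

$$\theta_jF_j-F_{j+1}-Y\le(1+2\eta)MI_j<WI_j.$$

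Set $D_j=F_j-Wu_j$. By (7) and $Y\le Wy$,

$$\theta_jD_j<D_{j+1}\qquad(1\le j\le d).\tag{9}$$

*Step 4: the contradiction.* Since $D_{d+1}=0$, backward induction in (9) gives $D_1<0$. On the other hand,

$$F_1-F_2=p|G|\ge K_0=W(u_1-u_2),$$

so $D_2\le D_1$. Now (9) gives $\theta_1D_1<D_1$. As $D_1<0$, this forces $\theta_1>1$, which is false. $\square$

### A.4 Proof of Theorem 1

Lemma 1 proves (2). It also shows that for $\varepsilon_1\le\varepsilon_2$,

$$\mu_d(\varepsilon_1)\le\frac{\varepsilon_2}{\varepsilon_1}\Big(\frac{1-\varepsilon_1}{1-\varepsilon_2}\Big)^2\mu_d(\varepsilon_2).\tag{10}$$

For any error parameter $\varepsilon\le\frac12$, we have $x_1=\theta_1/(1-\varepsilon)\le2$. Hence $\mu_d\ge\frac12$. By (3), $u_1=\sum_{j\le d}x_j\le2d$, so $\sigma\ge e^{-2d}$.

*(a)* Let $\eta=(\ln K/(\varepsilon K))^{1/4}$, which tends to $0$. Put $T=\lceil d/\eta\rceil$ and $\varepsilon'=\varepsilon/(1+3\eta)$. Apply Theorem 2 with $\varepsilon'$ and the least admissible $b$.

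Since $\eta^2K\to\infty$, we have $T=o(\eta K)$. Thus $Tn\le(1+2\eta)K$ for large $K$, and

$$\varepsilon'Tn\le(1-\eta/4)\,\varepsilon K.$$

The exponent in Theorem 2 has magnitude at least a constant, depending on $d$, times $\eta^3\varepsilon K=(\ln K)/\eta$. So $L\le(1-\eta/4)\varepsilon K$ except with probability $K^{-\omega(1)}$. Since $L\le K$ always and $\eta\varepsilon K\to\infty$, also $\mathbb EL\le\varepsilon K$ for large $K$. Finally, by (10),

$$M=(T+d-1)b\le(1+\eta)T\big((1+\eta)\mu_d(\varepsilon')n+2\big)\le(1+O(\eta))\,\mu_d(\varepsilon)K.$$

*(b)* We may assume $M\le\mu_d(\varepsilon)K$, so $M=o(N)$. Fix $\eta\le\frac1{10}$ with $1/\eta$ an integer. In Theorem 3, $K_0=(1-\eta-o(1))K$ and $L_0=(1+o(1))\varepsilon K$. For large $K$, therefore, $\varepsilon\le L_0/K_0\le(1+2\eta)\varepsilon\le0.6$. Theorem 3 and (10) give $M\ge(1-O(\eta))\mu_d(\varepsilon)K$. Since $\eta$ can be arbitrarily small, (b) follows. $\square$

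### A.5 Proofs for Section 7

*Proof of Corollary 1.* Define $v_0=0$ and $v_{k+1}=\varphi^{-1}(\varepsilon+v_k)$, so that $v_d$ is the value of $u_1$ at $y=\varepsilon$. Equivalently,

$$v_{k+1}=v_k+\varepsilon+1-e^{-v_{k+1}}.\tag{11}$$

Let $y^*$ solve $y=\varepsilon x_1$, so $\mu_d(\varepsilon)=\varepsilon/y^*$. By Lemma 1, $y^*>\varepsilon$ exactly when $x_1>1$ at $y=\varepsilon$. Thus $\mu_d(\varepsilon)<1$ exactly when $v_d>\ln(1/\varepsilon)$, and likewise with both inequalities reversed. By Theorem 1, it remains to find when the strictly increasing sequence $v_k$ passes $\ln(1/\varepsilon)$. We may assume $\varepsilon\le e^{-3}$, since otherwise (11) bounds the number of steps by an absolute constant.

If $v_k\le1$, then $v_{k+1}\le3$ by (11). On $[0,3]$, (4) gives $v^2/5\le\varphi(v)\le v^2/2$. Also $v_k\ge\varepsilon$ for $k\ge1$. Hence $\sqrt{2\varepsilon}\le v_1\le\sqrt{5\varepsilon}$, and

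$$\sqrt{2v_k}\le v_{k+1}\le\sqrt{10v_k}\qquad(k\ge1,\ v_k\le1).$$

So the sequence first exceeds $1$ after $\log_2\ln(1/\varepsilon)+O(1)$ steps, at a value of at most $3$.

Each later step adds at least $1-1/e$, so $O(\ln(1/\varepsilon))$ steps remain. Over these steps, the terms $\varepsilon$ and $e^{-v_{k+1}}$ in (11) each sum to $O(1)$. The number of remaining steps is therefore $\ln(1/\varepsilon)+O(1)$. $\square$

*Proof of Proposition 1.* Let $X_j$ count the marks that reach block $j$, so $X_1=K$ and $X_{d+1}=L$. We show by induction that $\mathbb EX_j\le m_j$ and $\operatorname{Var}X_j\le V_j$. We have

$$\mathbb E[X_{j+1}\mid X_j=k]=k-b_j+b_j(1-1/b_j)^k\le b_j\,\varphi(k/b_j).$$

The last expression is increasing in $k$, with second derivative at most $1/b_j$. Taylor's theorem at $\mathbb EX_j$ gives $\mathbb EX_{j+1}\le m_{j+1}$.

The conditional mean is $1$-Lipschitz in $k$. The conditional variance is at most twice the conditional mean, by Lemma 2 (it is zero if $b_j=1$). The law of total variance gives $\operatorname{Var}X_{j+1}\le\operatorname{Var}X_j+2\,\mathbb EX_{j+1}\le V_{j+1}$. $\square$

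*Proof of Proposition 2.* Mark positions independently with probability $p=K/(2N)\le\frac14$. Give each input wire weight $0$. When a comparator joins wires of weights $\ell$ and $\ell'$, give its larger output weight $\min(\ell,\ell')$ and its smaller output weight $1+\max(\ell,\ell')$. By induction and Harris's inequality, a wire of weight $\ell$ is marked with probability at least $p^{2^\ell}$.

Each comparator raises the total weight by one. The $N-M$ discarded wires therefore have mean weight at most $c$. Since $p\le1/e$, the function $\ell\mapsto p^{2^\ell}$ is decreasing and convex on $[0,\infty)$. By Jensen's inequality, the expected loss is at least $(N-M)p^{2^c}$. Apply Lemma 3 with $\eta=\frac12$ and divide by $K$. $\square$
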